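# How Many Feedback Gains Does a Swarm Need? Tight Exponents for Stationarity-Preserving Probabilistic Guidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PSG–IMC algorithm of Bandyopadhyay, Chung and Hadaegh guides $m$ agents over $n$ bins with a Markov matrix tuned by one feedback gain. We determine what $r$ gains can achieve. We consider all laws in which the agents share a lazy Markov matrix that keeps the desired formation stationary and depends affinely on $r$ gains, chosen by arbitrary feedback. Fix $r$, a positive formation and a connected motion graph, and sample the initial swarm from the formation. The optimal number of transitions for reaching Hellinger error $\xi$, with $1/m\ll\xi\ll m^{-1/2}$, is

$$m\,(m\xi^2)^{-\max\{0,\ (n-1)/(2r)-1\}}$$

up to powers of $\log m$. An exactly representable formation costs $m^{\max\{1,(n-1)/(2r)\}+o(1)}$ transitions. Thus $\lceil (n-1)/2\rceil$ gains are necessary and sufficient for nearly linear cost. The lower bound for one gain extends to the complete PSG–IMC algorithm with fixed design constants, time-invariant data and exact feedback. Without stationarity, $O(\log n)$ gains give linear cost on the complete graph.

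## I. Introduction

Probabilistic guidance moves a swarm into a formation $\Theta$ by letting each agent sample its next bin from a Markov matrix. With exact feedback and time-invariant costs and motion constraints, the matrices constructed in [1, Method 1] have three features:

- **Shared:** all agents use the same matrix, which is lazy near the formation.
- **Stationary:** $\Theta$ is a stationary distribution for every value of the feedback. The robustness argument of [1] rests on this.
- **Low-dimensional:** feedback enters through one scalar gain.

Without feedback, such a chain drives the agents toward independent samples of $\Theta$, whose Hellinger error has order $m^{-1/2}$. Feedback is needed to remove this sampling error. We ask how many transitions that takes when the first two features are kept and $r$ gains are allowed.

### A. Literature Review

Guidance by a fixed Markov matrix is studied in [2]. The PSG–IMC algorithm [1] adds feedback in order to reduce the error and the number of transitions. Its finite-swarm guarantee [1, Theorem 6] asks for order $n/\xi^4$ agents, so it says nothing about errors below the sampling level. Later designs use a gain for each bin [3] or a rate for each edge [4]. The finite-swarm analysis in [3] is inherited from [1], and [4] concerns the mean-field limit. Hindes et al. [5] find errors at the quantization level for a local rule, using a statistical-physics analysis.

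Populations driven by a shared input also appear in verification, where the question is almost-sure reachability [6]. In collective ratchets, the benefit of one shared switch fades as the population grows [7]. We know of no earlier trade-off between the number of gains and the number of transitions.

The closest mathematical work concerns walks that choose adaptively among $r$ centered step distributions in $\mathbb R^d$. Peres, Popov and Sousi [8] gave a transience criterion. Eldan, Nazarov and Peres [9] bounded return probabilities as for a walk of integer dimension $k$, whenever $1<k<d$ and $r(k-1)<d$. Their distributions are fixed and nonsingular, and their constants depend on them. A swarm has drift and state-dependent noise, and its matrices may be singular and tuned to $m$. Our argument is uniform over these matrices, and the resulting dimension is the fraction $(n-1)/r$.

### B. Main Contributions

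Fix $r$, a positive formation and a connected motion graph, and let $m\to\infty$.

First, we construct an $r$-gain law that attains the cost in the abstract, up to logarithmic factors, from every initial state (Theorem 1). It uses exact feedback and knowledge of $m$. Fractional exponents are attained by letting several gains adjust the same coordinate at successively finer scales.

Second, we prove the matching lower bound for a swarm sampled from $\Theta$ (Theorem 5). It allows nonreversible matrices, signed gains, memory and randomization. A nonasymptotic version has explicit dependence on $n$ (Theorem 4).

Third, we apply the bound to PSG–IMC with fixed design constants, time-invariant data and exact feedback (Corollary 2). We also show that it fails without stationarity (Remark 3).

Section II defines the model, Section III gives the construction, and Section IV proves the lower bound. Section V gives the consequences and Section VI concludes. Estimates for sums of independent variables are in the Appendix.

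### C. Notations

Distributions are row vectors. For a vector $Y$ and a set $U$ of bins, $Y(U)=\sum_{i\in U}Y[i]$. An *arc* is an ordered pair of distinct bins, and its *flow* in a step is the number of agents that use it. Logarithms are natural unless a base is shown. The positive constants $c,C$ depend only on $n,\Theta,r$ and may change between lines. The constants $C_0,C_1$ are absolute.

## II. Preliminaries and Problem Statement

**Definition 1** *(Bins and Formation).* There are $n\ge2$ bins, and $d=n-1$. The allowed moves form a connected undirected graph $G$. The formation $\Theta$ is a probability vector with $\theta:=\min_i\Theta[i]>0$. In the terminology of [1], all bins are recurrent. □

**Definition 2** *(Swarm Error).* Let $X_k[i]$ count the agents in bin $i$ at time $k\ge0$. Put

$$\mu_k=X_k/m,\qquad Y_k=X_k-m\Theta,\qquad y_k[i]=\frac{Y_k[i]}{m\Theta[i]}.$$

The Hellinger error $\xi_k=\|\sqrt{\mu_k}-\sqrt\Theta\|_2/\sqrt2$ satisfies the standard inequalities

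$$\frac{\|Y_k\|_1}{2\sqrt2\,m}\le\xi_k\le\Big(\frac12\sum_i\Theta[i]\,y_k[i]^2\Big)^{1/2}\le\frac{\|Y_k\|_1}{m\sqrt{2\theta}}.\tag{1}$$

□

**Definition 3** *($r$-Gain Law).* An $r$-gain law fixes matrices $Q_1,\dots,Q_r$, which may depend on $m$ and on the desired error. At time $k$ it chooses $u_k\in\mathbb R^r$ as any function of $X_0$, all past flows and an independent random seed. The agents then move independently according to

$$M_k=I+\sum_{j=1}^r u_{k,j}Q_j.$$

We require:

- (P1) $M_k$ is row stochastic and respects $G$.
- (P2) $\Theta M_k=\Theta$.
- (P3) If $\xi_k\le1/2$, then $M_k[i,i]\ge1/2$ for all $i$. □

Property (P2) is constraint (LP2) of [1]. Property (P3) is weaker than its constraint (LP3), which reads $M_k[i,i]\ge1-\xi_k$.

**Definition 4** *(Cost).* Let $N_k$ be the total number of bin changes in the first $k$ steps. Let $N(\xi)$ be the value of $N_k$ at the first time that $\xi_k\le\xi$, or $\infty$ if there is no such time. □

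**Assumption 1** *(Sampled Start).* The initial positions are independent with law $\Theta$. □

This is the state that open-loop guidance approaches. It is used only for lower bounds.

**Assumption 2** *(Accuracy Regime).* The data $G,\Theta,r$ are fixed, $m\to\infty$, and the desired error $\xi=\xi(m)\ge0$ satisfies $m\xi^2\to0$. Either $\xi\ge n/(m\sqrt\theta)$, or $m\Theta$ is an integer vector. □

### A. Problem Statement

We seek the least $N(\xi)$ over all $r$-gain laws. We will show that, up to logarithmic factors, it equals

$$B=m\,(m\bar\xi^{\,2})^{-\alpha/2},\qquad \alpha=\max\{0,\ d/r-2\},\qquad\bar\xi=\max\{\xi,1/m\}.\tag{2}$$

### B. Outline of the Argument

The $r$ accumulated gains act as $r$ clocks. A budget of $N$ transitions allows about $N^r$ distinguishable final clock readings. If each reading gives the exact formation with probability about $m^{-d/2}$, then success requires $N^r\gtrsim m^{d/2}$.

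This counting is classical for multiparameter processes [10]. Here, however, the state is not a function of the clock readings. The matrices do not commute, and feedback decides their order. Theorem 3 shows that the probability bound survives every adaptive ordering.

## III. Construction of an $r$-Gain Law

### A. Construction of the Matrices

Root a spanning tree of $G$. For each tree edge $e$, let $U_e$ be the set of bins below it, and put $z_e=Y(U_e)$. A move across $e$ changes $z_e$ by $\pm1$ and changes no other coordinate. Each $Y[i]$ is a signed sum of the coordinates at $i$, so $\|Y\|_1\le2\sum_e|z_e|$.

For weights $\omega\in[0,1]^d$, define

$$Q(\omega)[i,\ell]=\frac{\theta\,\omega_e}{2nm\,\Theta[i]}\qquad\text{for each tree edge }e=\{i,\ell\}.\tag{3}$$

The other off-diagonal entries are zero, and the rows sum to zero. The matrix $I+Q(\omega)$ is reversible with respect to $\Theta$. It moves each agent with probability at most $1/(2m)$.

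Put

$$H=\sqrt{nm},\quad h=\max\Big\{\frac12,\frac{m\xi\sqrt\theta}{2n}\Big\},\quad\Gamma=\frac Hh,\quad K=\lceil m\Gamma^\alpha\rceil.$$

Then $\Gamma\to\infty$ and $K\le CB$. By (1) and Assumption 2, the error is at most $\xi$ once $|z_e|\le h$ for all $e$.

By leaving gains unused, we may assume $r\le\lceil d/2\rceil$. Give each stage $j\in\{1,\dots,r\}$ two *private* edges, except that the last stage gets one if $d=2r-1$. For a private edge $e$, set $t_{j,e}=1$ in its own stage and $t_{j,e}=0$ in the others.

The remaining $r\alpha$ edges are *shared*. If $e$ is the $p$-th shared edge, let $t_{j,e}$ be the length of

$$(p-1,p)\cap((j-1)\alpha,\ j\alpha).$$

Then $\sum_jt_{j,e}=1$ for every edge. Also $\sum_et_{j,e}=2+\alpha$ for every stage with two private edges. Define

$$J_j=\{e:t_{j,e}>0\},\qquad h_{j,e}=H\,\Gamma^{-(t_{1,e}+\dots+t_{j,e})}.$$

The tolerance of each edge decreases from $h_{0,e}=H$ to $h_{r,e}=h$.

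At most one edge of $J_j$ belongs to an earlier stage, namely the one whose interval contains $(j-1)\alpha$. Call it *inherited*, and call the other edges of $J_j$ *fresh*. Let $Q_j=Q(\omega^j)$, where

$$\omega^j_e=\begin{cases}1&e\text{ fresh},\\ \max\{\sigma_0^2,\ h_{j-1,e}^2/n\}/K&e\text{ inherited},\\ 0&e\notin J_j.\end{cases}$$

Here $\sigma_0$ is the constant of Theorem 6 in the Appendix. For large $m$, the inherited weight is at most $m/K\le1$.

> **Method A: Staged Guidance with $r$ Gains**
>
> 1. Use $I+\frac1r\sum_jQ_j$ for $\lceil Cm\log m\rceil$ steps.
> 2. For $j=1,\dots,r$, use $I+Q_j$ until $|z_e|\le h_{j,e}$ for all $e\in J_j$. If a stage has not finished after $2K$ steps, return to line 1.
> 3. As soon as $\xi_k\le\xi$, use $I$ forever.

**Remark 1** *(Sharing an Edge).* Consider exact formation with $n=6$ and $r=2$. The first gain corrects two coordinates and reduces a third from order $m^{1/2}$ to order $m^{1/4}$. The second gain corrects the remaining two, while moving the third slowly enough to retain that progress. Each stage has length of order $m^{5/4}$. □

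### B. Analysis of the Cost

**Theorem 1** *(Upper Bound).* Under Assumption 2, for all large $m$, Method A is an $r$-gain law with $M_k[i,i]\ge1-\xi_k$. From every initial state,

$$\mathbb E\,N(\xi)\le CB(\log m)^n.$$

**Proof.** Properties (P1)–(P3) follow from (3). Before termination, (1) and Assumption 2 give $\xi_k\ge1/(2m)$, which proves the diagonal bound.

In line 1, every tree edge has weight in $[1/r,1]$. The chain is lazy and has spectral gap at least $c/m$. After line 1, each agent's law is therefore within $1/m$ of $\Theta$ in total variation. Hence $\mathbb E z_e^2\le m/4+1$. With probability at least $1/2$, all coordinates then satisfy $|z_e|\le H$.

Suppose stage $j$ starts with $|z_e|\le h_{j-1,e}$ for all $e$. Coordinates outside $J_j$ stay fixed. Run its chain without stopping, and let $V$ count the times $k\in[K,2K]$ spent in the box

$$\mathcal B=\{z:\ |z_e|\le h_{j,e}\text{ for all }e\}.$$

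In coordinate $e$, this box has between $h_{j,e}$ and $4h_{j,e}$ lattice points.

First suppose the stage has two private edges. Put $\sigma_e(k)^2=\min\{m,\omega_e^jk\}$. For $e\in J_j$ and $K\le k\le2K$,

$$\max\{\sigma_0,\ h_{j-1,e}/\sqrt n\}\le\sigma_e(k)\le Ch_{j-1,e}.$$

Theorem 6(b) gives

$$\mathbb EV\ge cK\prod_{e\in J_j}\frac{h_{j,e}}{h_{j-1,e}}=cK\Gamma^{-2-\alpha}\ge ch^2.$$

Now start the chain anywhere in $\mathcal B$. For $1\le k\le m$, apply Theorem 6(a) to the two private edges. The probability of being in $\mathcal B$ at time $k$ is at most $Ch^2/k$.

For $m<k\le K$, apply it to all of $J_j$. Fresh edges have $\sigma_e(k)=\sqrt m$, and the inherited edge has $\sigma_e(k)\ge h_{j-1,e}\sqrt{k/(nK)}$. The probability is at most $C\Gamma^{-2-\alpha}\sqrt{K/k}$. The expected number of visits during $[0,K]$ is thus at most

$$1+Ch^2\log m+CK\Gamma^{-2-\alpha}\le Ch^2\log m.$$

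The strong Markov property gives $\mathbb P(V>0)\ge c/\log m$.

If the stage has one private edge, then $\alpha=0$ and $K=m$. The same argument gives $\mathbb EV\ge ch\sqrt m$ and at most $Ch\sqrt m$ expected visits from $\mathcal B$. Hence $\mathbb P(V>0)\ge c$.

Each attempt therefore succeeds with conditional probability at least $c(\log m)^{-r}$. It lasts at most $CB\log m$ steps, and a step costs at most $1/2$ transition in conditional expectation. Since $r+1\le n$, the theorem follows. ∎

## IV. Lower Bound for Every $r$-Gain Law

Assumption 1 holds throughout this section. Set

$$q=\log m,\quad\epsilon^2=\frac{192\,nq}{m\theta^4},\quad L=\frac1{nq\epsilon^2},\quad b=\frac{\epsilon m\theta^2}2,\quad\lambda=\frac{\epsilon\theta^2}8.$$

Theorems 2 and 3 assume

$$m\ge8,\qquad L\ge4q^2,\tag{4}$$

which holds for all large $m$. We then have

$$q\ge2,\quad q\epsilon\le\tfrac14,\quad L\le m\theta,\quad\lambda m=b/4,\quad\delta:=\exp(-\lambda b/4)=m^{-3n}.$$

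**Definition 5** *(Exposure).* The exposure of the arc $e=(i,\ell)$ in step $k$ is $a_k(e)=m\Theta[i]M_k[i,\ell]$. Put $A_k=\sum_{j<k}a_j$, and write $|a_k|$ and $|A_k|$ for sums over all arcs. □

Let $\partial_e$ be the vector with $+1$ at $\ell$ and $-1$ at $i$. Property (P2) says that

$$\sum_ea_k(e)\,\partial_e=0.\tag{5}$$

In particular, the exposures into and out of any set of bins are equal.

### A. Confinement of the Swarm

We first show that feedback cannot build up a large imbalance between bins. Bounding the excess of every set by a concave function of its mass is an idea of Lovász and Simonovits [11].

**Definition 6** *(Exit Time).* Let $\phi(U)=\epsilon m\,\Theta(U)(1-\Theta(U))$. The state $Y_k$ is *confined* if $Y_k(U)\le\phi(U)$ for all $U$.

Order the arcs lexicographically. Step $k$ is *regular* if the following holds for every bin $i$ and every initial segment of its outgoing arcs: the total flow on the segment is within $b$ of $X_k[i]\pi$, where $\pi$ is the segment's total transition probability.

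Let $\zeta$ be the first time $k$ at which $Y_k$ is not confined or step $k-1$ was not regular. □

Taking $U$ to be a singleton or its complement shows that $|y_k[i]|\le\epsilon$ for $k<\zeta$. By (1), $\xi_k\le\epsilon$, so (P3) applies.

**Theorem 2** *(Confinement).* Under Assumption 1 and (4), every law with any number of gains satisfies, for $0\le S\le m^n$,

$$\mathbb P(\zeta<\infty,\ |A_\zeta|\le S)\le1/m.$$

**Proof.** Modify the law to use $I$ from time $\zeta$ onward, and also from the first step that would make $|A_{k+1}|>S$. This preserves the event in question.

Fix a proper nonempty set $U$, and let $s_k=\phi(U)-Y_k(U)$. Condition on the history at a time $k<\zeta$. Let $a$ be the exposure out of $U$ in step $k$, and put $\Delta=Y_{k+1}(U)-Y_k(U)$. The expected number $v$ of agents crossing the cut is at most $\min\{m,3a\}$. Since $\Delta$ is a sum of independent variables in $\{0,\pm1\}$,

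$$\mathbb E\exp(\lambda\Delta)\le\exp(x),\qquad x:=\lambda\,\mathbb E\Delta+\lambda^2v.$$

*Case $s_k\le b$.* For $i\in U$ and $\ell\notin U$, the constraints for $U\setminus\{i\}$ and $U\cup\{\ell\}$ give

$$y_k[i]\ge\epsilon(1-2\Theta(U)+\theta)-\frac b{m\theta},\qquad y_k[\ell]\le\epsilon(1-2\Theta(U)-\theta)+\frac b{m\theta}.$$

Thus $y_k[i]-y_k[\ell]\ge\epsilon\theta$. By (5), $\mathbb E\Delta\le-\epsilon\theta a$, and so $x\le0$.

*Case $s_k>b$.* The matrix $M'=2M_k-I$ is stochastic and preserves $\Theta$. Let $f_i=\sum_{\ell\in U}M'[i,\ell]$. Since $\int_0^1\Theta(\{f>t\})\,dt=\Theta(U)$, Jensen's inequality gives

$$\sum_iY_k[i]f_i=\int_0^1Y_k(\{f>t\})\,dt\le\int_0^1\phi(\{f>t\})\,dt\le\phi(U).$$

Hence $\mathbb E\Delta\le s_k/2$. As $\lambda v\le b/4$, we get $x\le3\lambda s_k/4$. Also $x\le2\lambda v\le a$. Therefore

$$\exp(-\lambda s_k)(\exp(x)-1)\le a\exp(-\lambda s_k/4)\le a\delta.$$

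In both cases, the conditional mean increment of $\exp(-\lambda s_k)$ is at most $\delta|a_k|$. Since $\phi(U)\ge b$, Hoeffding's lemma gives

$$\mathbb E\exp(-\lambda s_0)\le\exp(-\lambda b+\lambda^2m/8)\le\delta.$$

Thus $\mathbb E\exp(-\lambda s_k)\le(1+S)\delta$ for all $k$. The state is frozen after $\zeta$, so confinement fails with probability at most $2^n(1+S)\delta$.

It remains to check regularity. The flow $F$ on an initial segment is binomial, with mean $\bar F\le\min\{m,2|a_k|\}$. Markov's inequality applied to $\cosh(\lambda(F-\bar F))-1$ gives

$$\mathbb P(|F-\bar F|>b)\le\frac{\exp(\lambda^2\bar F)-1}{\cosh(\lambda b)-1}\le8\lambda^2|a_k|\exp(-3\lambda b/4)\le\delta|a_k|.$$

Summing over segments and steps, the total failure probability is at most $(2^n+n^2)(1+S)\delta\le1/m$. ∎

### B. Probability of Success at a Prescribed Exposure

The next theorem is the central estimate. It holds for any number of gains.

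**Theorem 3** *(Prescribed Final Exposure).* Suppose Assumption 1 and (4) hold. Let $1\le h\le\sqrt L$ and $w=h^2/(8n^3)$. For a fixed nonnegative vector $g$ indexed by arcs, let $\mathcal E_g$ be the event that some $k<\zeta$ satisfies

$$\|Y_k\|_1\le h,\qquad g(e)-w\le A_k(e)\le g(e)\quad\text{for every arc }e.$$

Then $\mathbb P(\mathcal E_g)\le(C_1h/\sqrt L)^d$, where $C_1=120\exp(9)$.

**Proof.** Condition on the random seed. By monotone convergence, it suffices to treat a finite time horizon.

Reveal each step one arc at a time, updating $Y$ and $A$ after each arc. Stop at the horizon, when $\mathcal E_g$ occurs, when some $Y_k$ is not confined, or as soon as an irregular flow is revealed. Also stop before any step that would make $A_{k+1}\le g$ fail. Exposures only increase, so this loses no part of $\mathcal E_g$.

Let $\rho=g-A$ be the remaining exposure. Call an arc *early* if $\rho(e)>L$, and *late* otherwise. Because $g$ is prescribed, the history determines which arcs are late.

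*Step 1: The conditional flows.* Consider an arc $e=(i,\ell)$ with $a=a_k(e)>0$. Let $\pi$ be the total probability of the preceding arcs out of $i$. Let $\nu$ count the agents that were in $i$ at time $k$ and have not used those arcs. Conditionally, the flow on $e$ is

$$F\sim\mathrm{Bin}(\nu,p),\qquad p=\frac{M_k[i,\ell]}{1-\pi}.$$

Regularity gives $|\nu-X_k[i](1-\pi)|\le b\le\epsilon m\Theta[i](1-\pi)$. With laziness and confinement, this yields

$$p\le\frac12,\qquad p\le\frac{2a}{m\theta},\qquad\nu p=a(1+x)\ \text{ with }|x|\le2\epsilon.\tag{6}$$

*Step 2: A change of measure.* Define $\widetilde{\mathbb P}$ by drawing $F$ from $\mathrm{Poi}(a)$ whenever the arc is already late before its flow is revealed. All other flows keep their binomial laws. A value $F>\nu$ is irregular and stops the process, so $\widetilde{\mathbb P}$ is well defined.

The density $\Lambda=d\mathbb P/d\widetilde{\mathbb P}$ has one factor for each late flow. By Theorem 7(b) and (6), the conditional $q$-th moment of such a factor under $\widetilde{\mathbb P}$ is at most

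$$(1-p)^{-q}\exp\big(a[(1+x)^q-1-qx]\big)\le\exp(2pq+4q^2\epsilon^2a)\le\exp(8q^2\epsilon^2a).$$

Here we used $|qx|\le1$ and $q\epsilon^2\ge1/(m\theta)$. Each of the $nd$ arcs receives exposure at most $L$ while late. Successive conditioning gives

$$(\widetilde{\mathbb E}\Lambda^q)^{1/q}\le\exp(8q\epsilon^2ndL)=\exp(8d).\tag{7}$$

*Step 3: A supermartingale.* Let $\mathcal P$ be the partition of the bins into components of the undirected graph of early arcs. Arcs leave this graph one at a time, and each departure splits at most one block into two.

Let $Z_e\sim\mathrm{Poi}(\rho(e))$ be independent auxiliary variables. Put $\gamma=15h/\sqrt L$ and define

$$W=Y+\sum_{e\text{ late}}Z_e\partial_e-\sum_eg(e)\partial_e,$$

$$\Psi=\gamma^{\,1-|\mathcal P|}\ \mathbb P_Z\Big(\sum_{U\in\mathcal P}|W(U)|\le2h\Big).\tag{8}$$

Here $\mathbb P_Z$ averages only over the auxiliary variables. We claim that $\Psi$ is a supermartingale under $\widetilde{\mathbb P}$. When the flow $F$ on $e$ is revealed, there are three cases.

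1. *The arc was late.* The partition is unchanged. The sum of $F$ and the new $Z_e$ has the law of the old $Z_e$. The conditional mean of $\Psi$ is unchanged.

2. *The arc was early and the partition is unchanged.* Both endpoints lie in one block, so $\partial_e(U)=0$ for every block $U$. Hence $\Psi$ is unchanged.

3. *The arc becomes late and splits a block.* By the triangle inequality, the new event in (8) implies the old one, which does not involve $F+Z_e$. Given the other auxiliary variables, the new event also restricts $F+Z_e$ to at most $4h+1$ integer values.

   The remaining exposure exceeded $L$ before the update. So either $a\ge L/2$, in which case $\operatorname{Var}F\ge L/8$ by (6), or the new $Z_e$ has variance at least $L/2$. By Theorem 7(a), the restriction has probability at most $5h\sqrt{8/L}\le\gamma$. This cancels the extra factor $\gamma^{-1}$ in (8).

*Step 4: The initial value.* Suppose the initial partition has $j$ blocks. The block counts of $X_0$ have the law of independent Poisson variables with means $m\Theta(U)$, conditioned to sum to $m$. The conditioning event has probability at least $1/(\mathrm e\sqrt m)$, and some block has mass at least $1/n$. By Theorem 7(a), every vector of block counts has probability at most

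$$\mathrm e\sqrt m\prod_U(m\Theta(U))^{-1/2}\le\mathrm e\sqrt n\,(m\theta)^{-(j-1)/2}.$$

Given the $Z_e$, the event in (8) allows at most $(5h)^{j-1}$ such vectors. Since $L\le m\theta$, the initial mean of $\Psi$ is at most $\mathrm e\sqrt n$.

*Step 5: The value at success.* When $\mathcal E_g$ occurs, $\rho(e)\le w\le L$ for all arcs. Thus $\mathcal P$ consists of $n$ singletons. By (5),

$$W=Y_k+\sum_e(Z_e-\rho(e))\partial_e.$$

The last sum has expected $\ell_1$ norm at most $n\sqrt{2nw}=h/2$. Markov's inequality gives $\Psi\ge\gamma^{-d}/2$. By optional stopping,

$$\widetilde{\mathbb P}(\mathcal E_g)\le2\mathrm e\sqrt n\,\gamma^d\le(8\gamma)^d.$$

Finally, $8\gamma\ge m^{-1/2}$ and $q=\log m$. Hölder's inequality and (7) give

$$\mathbb P(\mathcal E_g)\le\exp(8d)\,(8\gamma)^{d(1-1/q)}\le\exp(9d)\,(8\gamma)^d.\qquad∎$$

### C. Main Result: Number of Transitions

The number of gains now enters, through the number of exposure vectors that need to be considered.

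**Theorem 4** *(Nonasymptotic Lower Bound).* Let $m\ge8$, $h\ge1$ and $1\le r\le d$. With $C_0=14C_1$, put

$$R=\frac{\theta^2\sqrt m}{C_0\,nh\,(\log m)^2},\qquad N=\frac{h^2R^{d/r}}{48n^4}.$$

If $R\ge1$, then under Assumption 1 every $r$-gain law satisfies

$$\mathbb P\big(\exists k:\ \|Y_k\|_1\le h,\ N_k\le N\big)\le\Big(\frac2{\log m}\Big)^d+\frac1m+\exp(-N).$$

**Proof.** We have $\sqrt L\ge C_1hqR$, so (4) holds and $h\le\sqrt L$. Let $w=h^2/(8n^3)$ and $S=6N=wR^{d/r}/n$. Then $S\le m^n$.

Let $T$ be the minimum of $\zeta$ and the first time that $\|Y_k\|_1\le h$. We bound the probability of the larger event

$$\{T<\infty,\ N_T\le N\}.\tag{9}$$

It splits into three cases.

*Case $|A_T|>S$.* For $k<\zeta$, the number of transitions in step $k$ is a sum of conditionally independent Bernoulli variables. Its conditional mean is at least $3|a_k|/4$. Hence $\exp(|A_k|/3-N_k)$, stopped at $\zeta$, is a supermartingale. By the maximal inequality, this case has probability at most $\exp(N-S/3)=\exp(-N)$.

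*Case $|A_T|\le S$ and $T=\zeta$.* Theorem 2 bounds the probability by $1/m$.

*Case $|A_T|\le S$ and $T<\zeta$.* All vectors $A_k$ lie in a fixed linear space of dimension $r'\le r$. In a basis matrix of this space, choose $r'$ coordinates whose minor has maximal absolute value. By Cramer's rule, every coordinate on the space is a combination of these, with coefficients in $[-1,1]$.

Divide the range $[0,S]^{r'}$ of the chosen coordinates into cells of side at most $w/r$. The number of cells needed is at most

$$(1+rS/w)^r\le2^rR^d.$$

Within a cell, every coordinate varies by at most $w$. For each cell containing a nonnegative vector, let $g$ be the coordinatewise supremum of its nonnegative vectors. If $A_T$ lies in the cell, then $\mathcal E_g$ occurs. By Theorem 3, this case has probability at most $2^rR^d(qR)^{-d}\le(2/q)^d$. ∎

**Theorem 5** *(Matching Lower Bound).* Under Assumptions 1 and 2, every sequence of $r$-gain laws satisfies

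$$\mathbb P\big(N(\xi)\ge B(\log m)^{-2n}\big)\to1.$$

**Proof.** Put $h=3m\bar\xi=o(\sqrt m)$. By (1), $\xi_k\le\xi$ implies $\|Y_k\|_1\le h$. Also, $B$ has order $m(\sqrt m/h)^\alpha$. It suffices to show that (9) has probability $o(1)$ for some $N\ge Bq^{-2n}$.

If $\alpha>0$ and $R\ge1$, use the proof of Theorem 4. Its value of $N$ is at least $cBq^{-2d/r}$, which exceeds $Bq^{-2n}$ for large $m$.

Otherwise $B\le Cmq^{2\alpha}$, and it suffices to take $N=m/(6q)$ and $S=6N$. The first two cases in the proof of Theorem 4 apply for any number of gains, and have probability $o(1)$.

For the third case, modify the law as in the proof of Theorem 2. Decompose $Y_k[1]-Y_0[1]$ into its accumulated drift and a martingale. By (5) and confinement, the drift has absolute value at most $\epsilon S=o(\sqrt m)$. The martingale has variance at most $2S=o(m)$. Doob's inequality gives

$$\sup_k|Y_k[1]-Y_0[1]|/\sqrt m\to0\quad\text{in probability}.$$

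But $Y_0[1]/\sqrt m$ converges to a nondegenerate normal variable. Hence $|Y_k[1]|\le h$ occurs for some $k$ with probability $o(1)$. ∎

## V. Consequences for Probabilistic Swarm Guidance

**Corollary 1** *(Number of Gains).* Fix $G$, a rational $\Theta$ and $\kappa\ge1$. Let $m\to\infty$ with $m\Theta$ integral. There are $r$-gain laws that reach $\Theta$ exactly from every initial state, with at most $m^{\kappa+o(1)}$ expected transitions, if and only if

$$r\ge\frac{n-1}{2\kappa}.$$

**Proof.** For $\xi=0$, (2) gives $B=m^{\max\{1,d/(2r)\}}$. Theorem 1 gives sufficiency. A bound for every initial state also holds for the sampled start, so Theorem 5 gives necessity. ∎

**Remark 2** *(Many Bins).* Let $\Theta$ be uniform, let $n$ be large, and let $m\ge n^7$ be a multiple of $n$. For $h=1$ we have $R\ge m^{1/15}$. By Theorem 4, exact formation from a sampled start with $r\le n-1$ gains takes at least $m^{(n-1)/(15r)}/(48n^4)$ transitions with high probability. Even a cost bounded by a fixed power of $m$ therefore requires $r=\Omega(n)$. □

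The complete PSG–IMC algorithm also suppresses departures from deficient bins, which breaks (P2). With fixed design constants, this does not affect the lower bound.

**Corollary 2** *(PSG–IMC).* Consider [1, Method 2] with exact feedback and fixed design constants, including $\beta,\tau>0$. Suppose the costs, the motion constraints and the choice of minimizer $Q$ below are time-invariant, and all these data are common to the agents. Under Assumptions 1 and 2, for $n\ge3$,

$$\mathbb P\Big(N(\xi)\ge m\,(m\bar\xi^{\,2})^{-(n-3)/2}(\log m)^{-2n}\Big)\to1.$$

**Proof.** Substituting $M=I+\xi_kQ$ in the linear program of [1, Method 1] gives a program for $Q$ that does not involve $\xi_k$. Its constraints include $Q[i,i]\ge-1$. Time starts at 1 in [1], so in our indexing Method 2 has off-diagonal entries

$$\Big(1-\exp\big(-\tau(k+1)-2\beta\max\{\mu_k[i]-\Theta[i],0\}\big)\Big)\,\xi_k\,Q[i,\ell].$$

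Compare it with the one-gain law $u_k=(1-\exp(-\tau(k+1)))\,\xi_k$. Stop both processes at the time $T$ in (9).

Before $T$, the off-diagonal entries in a row differ by a factor $1+x$ with $0\le x=O(\epsilon\exp(-\tau k))$. Under the one-gain law, an agent moves with probability at most $\xi_k\le\epsilon$. The relative entropy of the two rows is at most their $\chi^2$ divergence, which is at most $2\epsilon x^2$.

By the chain rule, the stopped processes have relative entropy $O(m\epsilon^3)=o(1)$, uniformly in the horizon. Pinsker's inequality makes their total variation distance $o(1)$. The proof of Theorem 5 bounds the event (9), which is determined by the stopped process. The bound therefore transfers. ∎

**Remark 3** *(Role of Stationarity).* Let $G$ be complete and $m\Theta$ integral. If (P2) is dropped, then $r=\lceil\log_2d\rceil+2$ gains reach the exact formation with at most $2rm$ expected transitions.

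To see this, call one bin the depot and label the others $0,\dots,d-1$. One gain moves agents to the depot, and another releases them into bin $0$. For $0\le j<\lceil\log_2d\rceil$, a further gain moves agents from $i$ to $i+2^j$ for all $i<2^j$ with $i+2^j<d$. All moving probabilities are at most $1/2$.

Gather the swarm in the depot, and fill the bins in the order $t=d-1,\dots,0$. For bin $t$, release $m\Theta[t]$ agents. Then apply the gains for the nonzero binary digits of $t$ in increasing order, each until the whole group has moved. Filled bins have labels above $t$ and are not disturbed.

Restart if two agents are ever released in the same step. For a small enough release gain, an attempt succeeds with probability at least $1/2$. Each attempt uses at most $rm$ transitions. □

## VI. Conclusion

For shared lazy matrices that keep a fixed formation stationary, the exponent of the cost of removing the sampling error depends only on the ratio $(n-1)/r$. It is the same on every connected motion graph, and no feedback rule improves it. Nearly linear cost requires about one gain for every two bins. On the complete graph, giving up stationarity reduces this to logarithmically many gains.

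Several limits remain. The logarithmic factors are not matched. The lower bound concerns sampled starts, and hence worst-case starts, but not every individual start. Method A uses a clock and knowledge of $m$, and it does not obey the positive lower bound (LP4) of [1] on allowed transitions. Finally, our bounds do not cover the fine-resolution simulations of [1] with about ten agents per bin and $\beta$ comparable to $m$.

## Appendix

**Theorem 6** *(Local Estimates).* Let $\omega\in[0,1]^d$ have support $J$. Run $M=I+Q(\omega)$ for $k\ge1$ steps from a state with $|z_e(0)|\le\sqrt{nm}$ for all $e$. Put $\sigma_e^2=\min\{m,\omega_ek\}$. There are constants $c,C,\sigma_0,m_0$, depending only on $n$ and $\Theta$, such that the following hold for $m\ge m_0$.

(a) For every $J'\subseteq J$ and every $v$,

$$\mathbb P(z_e(k)=v_e\text{ for all }e\in J')\le C\prod_{e\in J'}\sigma_e^{-1}.$$

(b) Suppose that for all $e\in J$ we have $\sigma_e\ge\sigma_0$, $v_e-z_e(0)\in\mathbb Z$ and $|v_e|,|z_e(0)|\le\sqrt n\,\sigma_e$. Then

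$$\mathbb P(z_e(k)=v_e\text{ for all }e\in J)\ge c\prod_{e\in J}\sigma_e^{-1}.$$

**Proof.** A lazy reversible matrix has nonnegative eigenvalues, so its spectral expansion gives $M^s[i,i]\ge\Theta[i]\ge\theta$ for all $s\ge0$.

Fix $e=\{i,\ell\}\in J$, with $i$ the lower endpoint. Let $\widehat M$ be the matrix obtained by setting $\omega_e=0$, and let $E_{i\ell}$ be the matrix unit. Entrywise,

$$M\ge\Big(1-\frac{\omega_e}{nm}\Big)\widehat M+M[i,\ell]\,E_{i\ell}.$$

For $1\le j\le m/\omega_e$, keep the terms of $M^j$ with exactly one factor $E_{i\ell}$. The diagonal bound also holds for $\widehat M$, so $M^j[i,\ell]\ge j\theta^2M[i,\ell]/2$. Taking $j=\min\{k,\lfloor m/\omega_e\rfloor\}$ gives

$$M^k[i,\ell]\ge\theta M^j[i,\ell]\ge c\sigma_e^2/m.$$

Up to a constant shift, $z(k)$ is a sum of independent indicator vectors, one for each agent. The vectors for bins $i$ and $\ell$ differ only in coordinate $e$. The characteristic function for an agent starting in $i$ therefore has squared modulus at most

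$$1-2M^k[i,i]\,M^k[i,\ell]\,(1-\cos t_e).$$

Distinct edges have distinct lower endpoints, and each bin starts with at least $m\theta/2$ agents. Thus

$$\big|\mathbb E\exp(\mathrm i\langle t,z(k)\rangle)\big|\le\exp\Big(-c\sum_e\sigma_e^2t_e^2\Big),\qquad t\in[-\pi,\pi]^d.\tag{10}$$

Fourier inversion in the coordinates $J'$ proves (a).

For (b), the variance of $z_e(k)$ is at most the expected number of agents that end on the other side of $e$. This is at most $\sigma_e^2$.

By reversibility, $\mathbb E y_s[i]=\sum_\ell M^s[i,\ell]y_0[\ell]$, so $|\mathbb E y_s[i]|\le C/\sqrt m$ for all $s$. Hence $|\mathbb Ez_e(s)|\le C\sqrt m$, and $\mathbb Ez_e$ changes by at most $C\omega_e/\sqrt m$ per step. It follows that

$$|\mathbb Ez_e(k)-z_e(0)|\le C\sigma_e^2/\sqrt m\le C\sigma_e.$$

Suppose (b) fails. Then there is a sequence of instances, with $J$ fixed, in which $\min_{e\in J}\sigma_e\to\infty$ and the probability in (b) times $\prod_{e\in J}\sigma_e$ tends to zero.

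Center each coordinate $e\in J$ at its mean and divide by $\sigma_e$. The rescaled covariance matrices and target points are bounded. Along a subsequence they converge to some $\Sigma$ and $x$. The individual summands tend uniformly to zero, so Lindeberg's theorem gives the limiting characteristic function $\exp(-t^{\mathsf T}\Sigma t/2)$.

By (10), $\Sigma$ is positive definite, and dominated convergence applies to the rescaled Fourier inversion integral. The probability times $\prod_{e\in J}\sigma_e$ therefore tends to the $\mathcal N(0,\Sigma)$ density at $x$. This is positive, a contradiction. ∎

The last two facts are known; see [13] for (b). We include short proofs.

**Theorem 7** *(Binomial and Poisson Laws).*

(a) A binomial or Poisson variable with variance $v>0$ has all atoms at most $v^{-1/2}$.

(b) For $0<p<1$, we have $\mathrm{Bin}(\nu,p)\le(1-p)^{-1}\mathrm{Poi}(\nu p)$ pointwise.

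**Proof.** (a) On $[-\pi,\pi]$, the characteristic function has modulus at most $\exp(-v(1-\cos t))\le\exp(-2vt^2/\pi^2)$. Fourier inversion bounds each atom by $\sqrt{\pi/(8v)}$.

(b) We may assume $\nu\ge1$. Put $\psi(t)=\log(1-t/\nu)-\log(1-p)$. At an integer $f\le\nu$, the logarithm of the ratio of the two laws is

$$\nu p+\nu\log(1-p)+\sum_{j=0}^{f-1}\psi(j).$$

The function $\psi$ decreases and vanishes at $\nu p$. The sum is therefore at most

$$\psi(0)+\int_0^{\nu p}\psi(t)\,dt=-\log(1-p)-\nu p-\nu\log(1-p).\qquad∎$$
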